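# Kullback–Leibler Guarantees for Maximum Regularized Likelihood Estimators Beyond Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhuang & Lederer (2017) bound the Kullback–Leibler loss of maximum regularized likelihood estimators (MRLEs) by the tuning parameter times the size of the true parameter. Their convexity assumption essentially confines the result to exponential families, and their threshold for the tuning parameter does not distinguish a regularizer from its convex relaxation. We prove an oracle inequality that contains theirs and lifts both restrictions under a tail condition. The condition follows from a Rényi divergence bound that survives censoring, mixing, and marginalization. Neither the parameters nor the likelihood ratios need to be bounded. We recover the earlier rate in incomplete-data regression, mixtures of experts, and Ising models with hidden nodes. For $\ell_q$-regularizers with $q<1$, we improve it from $(\log p/n)^{1/2}$ to $(\log p/n)^{1-q/2}$. Lower bounds show that both terms of the new threshold are needed.

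## 1. Introduction

### 1.1. Overview

Regularized likelihood is a standard tool for high-dimensional data, and one would like to know that it predicts well without restricted eigenvalue or margin conditions. Zhuang & Lederer (2017, Theorem 1) give such a guarantee. Suppose that the centered log-likelihood is convex and that the regularizer $u$ is definite and positively homogeneous. Let $\xi$ be a subgradient of the centered log-likelihood at the MRLE $\widehat\Lambda$, and let $\tilde u(\xi):=\sup\{\langle \xi,\Lambda\rangle:u(\Lambda)\le1\}$. Then the Kullback–Leibler loss $d$ satisfies
$$
d(\widehat\Lambda)\le r u(\Lambda^*)+ru(-\Lambda^*)\qquad\text{for all tuning parameters } r\ge\tilde u(\xi). \tag{1}
$$

This result has two limitations. First, the convexity assumption is more rigid than it looks. The centered log-likelihood has mean zero, so the gap in any given convexity inequality is non-negative with mean zero, and thus vanishes almost surely. The assumption therefore essentially describes exponential families in natural form. It already excludes probit regression and two-component mixtures.

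Second, $\tilde u$ depends only on the convex hull of $\{u\le1\}$. All $\ell_q$-regularizers with $q\le1$ consequently receive the threshold and the rate of the lasso.

We address both points with one inequality, stated in Section 2. Section 3 treats examples, and Section 4 lists what remains open. Appendix A proves the theorems, Appendix B the examples, Appendix C the covering bounds, and Appendix D the lower bounds.

### 1.2. Related Literature

One line of work derives Kullback–Leibler bounds for particular non-linear models. Städler et al. (2010), Meynet (2013), and Nguyen et al. (2020) treat $\ell_1$-regularized mixtures of regressions. They bound the parameters and lose powers of $\log n$.

The closest work is van de Geer (2013), who removes these logarithms by generic chaining. Her result concerns the $\ell_1$-norm and losses that are pathwise Lipschitz in $K$ linear predictors, and it carries a factor $2^{K-1}$. Her result for general non-linear losses requires $p\le n$. For probit models and Gaussian mixtures, a Lipschitz condition again calls for bounded parameters. These papers do, however, allow for features that we do not treat, such as unknown variances or misspecification.

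A second line of work covers general models but uses the weaker Hellinger or Bhattacharyya loss (Barron & Cover, 1991; Wong & Shen, 1995; Barron et al., 2008). Kawakita & Takeuchi (2016) discuss why the Barron–Cover argument does not reach the Kullback–Leibler loss. Converting the loss afterwards multiplies the rate by a factor governed by the likelihood ratios, which Kaji (2026) characterizes. For Gaussian means in a ball of large radius $R$, this factor is of order $R^2$.

Finally, the rate $(\log p/n)^{1-q/2}$ over $\ell_q$-balls is known for Gaussian linear regression (Raskutti et al., 2011).

### 1.3. Our Contribution

Theorem 1 extends (1) to non-convex parametrizations and arbitrary non-negative regularizers. Its threshold is localized, and the size of the likelihood ratios enters only through an additive term, typically of lower order. Theorem 2 bounds the geometry in Theorem 1 by Rényi divergences, with a universal constant and at any distance from the truth.

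To our knowledge, two consequences are new. First, the bound (1) for Gaussian regression survives every known coarsening of the responses, up to a constant and a leverage term. Second, the $\ell_q$-rate holds in Kullback–Leibler loss for mixture regression and hidden-node Ising models, without curvature conditions or constraints on the parameter set.

## 2. General Theory

The data consist of independent components $X^0,X^1,\dots,X^n$, where $n\ge0$ and $X^i$ has density $f^i_{\Lambda^*}$. The parameter $\Lambda^*$ lies in a subset $\mathcal L$ of a separable real Hilbert space $\mathcal H$. Covariates are regarded as fixed. Given $u:\mathcal H\to[0,\infty]$ and $r>0$, we consider
$$
\widehat\Lambda\in\operatorname*{argmin}_{\Lambda\in\mathcal L}\Big\{-\sum_{i=0}^n\log f^i_\Lambda(X^i)+ru(\Lambda)\Big\}.
$$
Our upper bounds also hold for any $\widehat\Lambda\in\mathcal L$ whose objective value is at most that of $\Lambda^*$. The log-likelihood ratios and the Kullback–Leibler loss are
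$$
\ell^i_\Lambda:=\log\frac{f^i_{\Lambda^*}(X^i)}{f^i_\Lambda(X^i)},\qquad d(\Lambda):=\sum_{i=0}^n\mathbb E\,\ell^i_\Lambda .
$$
We write $C$ for universal constants and $C_q$ for constants that depend only on $q$. Their values may change from line to line.

The component $X^0$ is optional and stands for an entire data set of the kind covered by (1). If it is present, we impose the conditions of (1): $\mathcal L$ is convex, $\Lambda\mapsto\mathbb E\ell^0_\Lambda-\ell^0_\Lambda$ is convex with subgradient $\xi$ at $\widehat\Lambda$, and $u$ is definite and positively homogeneous. We then set $r_0:=\tilde u(\xi)$. If $X^0$ is absent, then $r_0:=0$, and $\mathcal L$ and $u$ are arbitrary.

No convexity is required for $X^1,\dots,X^n$. Their geometry is described through
$$
g(x):=\begin{cases}x,&x\le1,\\ 2\sqrt x-1,&x>1,\end{cases}\qquad\quad
\rho_i(\Lambda,\Lambda'):=\big\|g(\ell^i_\Lambda)-g(\ell^i_{\Lambda'})\big\|_{\psi_2},
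$$
where $\|Z\|_{\psi_2}:=\inf\{c>0:\mathbb Ee^{Z^2/c^2}\le2\}$. For $i\ge1$, we assume that the densities are positive and continuous in $\Lambda$, and that $\rho_i$ is finite and continuous. We put $\rho:=(\sum_{i=1}^n\rho_i^2)^{1/2}$ and $\rho_\infty:=\max_{i\ge1}\rho_i$.

A sequence of nested partitions $(\mathcal A_k)_{k\ge0}$ of a set $A$ is *admissible* if $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$. Write $A_k(\Lambda)$ for the cell of $\mathcal A_k$ that contains $\Lambda$. For a pseudometric $\sigma$ and an integer $s\ge0$, let
$$
\Gamma_s(A,\sigma):=\inf_{(\mathcal A_k)\text{ admissible}}\ \sup_{\Lambda\in A}\sum_{k\ge s}2^{k/2}\operatorname{diam}_\sigma A_k(\Lambda).
$$
Thus, $\Gamma_0$ is the $\gamma_2$-functional of Talagrand (2005). With $\mathcal L_S:=\{\Lambda\in\mathcal L:u(\Lambda)\le S\}$, define
$$
\omega(S):=\inf_{s\ge0}\big\{2^s+\Gamma_s(\mathcal L_S,\rho)\big\},\qquad \kappa(S):=\Gamma_0(\mathcal L_S,\rho_\infty).
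$$
Functionals of the form $\omega$ describe the minimax regret in Gaussian coding (Mourtada, 2023).

**Theorem 1 (oracle inequality).** *Fix $\varepsilon\in(0,1]$, $t\ge1$, and $R\in(0,\infty)$ with $R\ge u(\Lambda^*)$. If $X^0$ is present, require $R\ge u(\Lambda^*)+u(-\Lambda^*)$. For $n\ge1$, set*
$$
r_*:=\sup_{S\ge R}\frac{\omega(S)+t}{S}+\frac{t\log(en)\,\kappa^2(3R/\varepsilon)}{R}.
$$
*With probability at least $1-e^{-t}$, simultaneously for all $r\ge(1+\varepsilon)r_0+C\varepsilon^{-2}r_*$,*
$$
d(\widehat\Lambda)\le(1+\varepsilon)\,rR\qquad\text{and}\qquad u(\widehat\Lambda)\le3R/\varepsilon .
$$
*For $n=0$, we have $d(\widehat\Lambda)\le rR$ for all $r\ge r_0$.*

The case $n=0$ is (1), and the new content is the case $n\ge1$. Without $X^0$, the term $u(-\Lambda^*)$ disappears, which matters for one-sided regularizers.

The first summand of $r_*$ takes the place of the dual norm. Since $\omega$ omits the coarse scales of the chaining, this summand can be of much smaller order than the dual norm. The second summand involves the distances of single observations only. For identically distributed observations, it grows with $n$ only through $\log(en)$.

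To apply Theorem 1, we need to bound $\rho_i$. Call two positive densities $f,f'$ *$\delta$-close* if
$$
\max\Big\{\int f^\alpha (f')^{1-\alpha},\ \int (f')^\alpha f^{1-\alpha}\Big\}\le e^{\alpha^2\delta^2/2}\qquad\text{for all }\alpha\ge1 .
$$
This slightly weakens the Rényi condition that Bun & Steinke (2016) use in differential privacy. It obeys the same standard rules, which we verify in Appendix B:

- **(R1)** $\mathcal N(\theta,I)$ and $\mathcal N(\theta',I)$ are $\|\theta-\theta'\|_2$-close. Densities with $|\log(f/f')|\le\delta$ are $\delta$-close.
- **(R2)** Applying the same Markov kernel to both distributions preserves $\delta$-closeness.
- **(R3)** If two marginals are $\delta_1$-close and all corresponding conditionals are $\delta_2$-close, then the joint distributions are $(\delta_1^2+\delta_2^2)^{1/2}$-close.

**Theorem 2 (comparison inequality).** *If $f^i_\Lambda$ and $f^i_{\Lambda'}$ are $\delta$-close, then $\rho_i(\Lambda,\Lambda')\le19\,\delta$ for every $\Lambda^*$.*

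The hypothesis does not involve $\Lambda^*$, although $\rho_i$ is computed under $\Lambda^*$. This is the purpose of $g$. The raw increments $\ell^i_\Lambda-\ell^i_{\Lambda'}$ grow with the distance from the truth. In a fully observed Gaussian model, that growth is deterministic and cancels on centering. With incomplete data it is random, and the square root in $g$ removes it. Square roots of losses serve a related purpose in the optimistic rates of Srebro et al. (2010).

We next show that both summands of $r_*$ are needed. Let $e_k(A,\sigma)$ be the infimum of the radii for which $2^{2^k}$ balls cover $A$. From now on, $X^0$ is absent, except in the proof of Theorem 1.

**Proposition 1 (lower bounds).**

*(i) Let $\bar\rho$ be a continuous pseudometric on $\mathcal L$, let $e_k:=e_k(\mathcal L_R,\bar\rho)$, and let $s$ be the smallest index with $e_s\le2^{s/2}$. Suppose that $s\ge3$ and $\sum_{k\ge s}2^{k/2}e_k\le c\,2^s$. Every model with $\rho_i\le19\bar\rho/\sqrt n$ then has $\omega(R)\le C(1+c)2^s$. In one such model, every estimator has, for some $\Lambda^*\in\mathcal L_R$, loss at least $2^s/24$ with probability at least $1/2$.*

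*(ii) Let $R\ge1$, $\mathcal L=[-R,R]^n$, and $u=\|\cdot\|_\infty$. Let $X^i$ be a draw from $\mathcal N(\Lambda^*_i,1)$ that is erased with probability $1/2$. Then $\omega(S)\le CnR$ and $\kappa^2(S)\le CnR^2$ for all $S$. Every estimator with values in $\mathcal L$ has, for some $\Lambda^*$, loss at least $nR^2/16$ with probability at least $1/16$.*

Suppose in (i) that $\mathcal L=\mathcal H$, that $u$ is positively homogeneous, and that $\bar\rho$ comes from a seminorm. Scaling gives $\omega(S)\le C(1+c)2^sS/R$ for $S\ge R$, and $\kappa^2(3R)=O(1/n)$. For large $n$, Theorem 1 is then minimax optimal over this class of models up to the factor $C(1+c)$. Part (ii), with $t=3$ and large $R$, shows that the second summand cannot be dropped and that it is sharp up to the factor $\log(en)$.

## 3. Examples

We revisit the three model classes of Zhuang & Lederer (2017), now with incomplete data. We take $\varepsilon=1$ and $t\ge1$ throughout.

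### 3.1. Tensor Response Regression with Incomplete Data

Consider tensor response regression with array normal noise of known covariance. After whitening and vectorization, the responses are $Y^i\sim\mathcal N(M_i\Lambda^*,I)$, where the linear map $M_i$ is determined by the $i$th covariate. We observe only $X^i$, which is generated from $Y^i$ by an arbitrary known Markov kernel. This includes missing entries, censoring, quantization, loss of signs, and random permutation of the entries.

Let $N^1,\dots,N^n$ be independent standard normal vectors, and set
$$
w:=\mathbb E\,\tilde u\Big(\sum_{i=1}^nM_i^\top N^i\Big).
$$
This is the mean of the threshold in (1) for the complete data. Let $h$ be the smallest number with $\|M_i\Lambda\|_2^2\le h\sum_j\|M_j\Lambda\|_2^2$ for all $i$ and $\Lambda$. It is at most the largest leverage of the design.

**Lemma 1 (coarsened Gaussian responses).** *Let $u$ be definite and positively homogeneous, and let $R\ge u(\Lambda^*)$ be positive. With probability at least $1-e^{-t}$, we have $d(\widehat\Lambda)\le2rR$ for all*
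$$
r\ge C\big\{w+t/R+t\log(en)\,hRw^2\big\}.
$$

If $t\le Rw\le1/\{th\log(en)\}$, the condition reduces to $r\ge Cw$. The complete-data guarantee then holds for the observed-data MRLE up to a universal constant, whatever the kernels are.

### 3.2. Generalized Linear and Mixture Regression

Let $\mathcal L\subset\mathbb R^p$. Suppose that $f^i_\Lambda$ and $f^i_{\Lambda'}$ are $\|M_i(\Lambda-\Lambda')\|_2$-close for matrices $M_i\in\mathbb R^{K\times p}$. By (R1) and (R2), this holds with $K=1$ for logistic, probit, Tobit, Laplace, and Cauchy regression with unit scale. By (R3) and (R2), it also holds for mixtures of these models with softmax gates. In that case, $M_i\Lambda$ lists the linear predictors of the experts and twice those of the gates.

We normalize the design so that the stacked matrix of $M_1,\dots,M_n$ has columns of Euclidean norm at most $\sqrt n$, and we let $b$ be its largest absolute entry. The correlations are unrestricted. For $q\in(0,1]$, set
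$$
\Psi_q(R):=\log(2p)+R^q\,n^{q/2}\log^{1-q/2}(2p).
$$

**Lemma 2 (regression with $\ell_q$-regularization).** *Let $u=\|\cdot\|_q$, and let $R\ge\|\Lambda^*\|_q$ be positive. With probability at least $1-e^{-t}$, we have $d(\widehat\Lambda)\le2rR$ for all $r$ with*
$$
rR\ge C_q\big\{\Psi_q(R)+t+tKb^2R^2\log(2p)\log^4(enK)\big\}.
$$
*The same holds for $u=\|\cdot\|_q^q$, with $rR$ replaced by $rR^q$ in both places.*

For fixed $R,K,b,t$ and $\log p\le n^{1-c}$ with some $c>0$, the smallest admissible $r$ gives, for all large $n$,
$$
\frac1n\,d(\widehat\Lambda)\le C_q\,R^q\Big(\frac{\log(2p)}n\Big)^{1-q/2}. \tag{2}
$$
For $q=1$, this is the lasso rate, with no additional logarithm and with a constant free of $K$ and $b$. For $q<1$, it is polynomially faster than the rate given by (1), even in ordinary logistic regression. It also agrees with the minimax rate that Raskutti et al. (2011) establish for high-dimensional Gaussian regression.

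### 3.3. Graphical Models with Hidden Nodes

Let $Y^1,\dots,Y^n$ be independent with density $\exp\{\langle\Lambda^*,T(y)\rangle-a(\Lambda^*)\}$ with respect to a probability measure, where $T$ takes values in $[-1,1]^p$. Each $X^i$ is generated from $Y^i$ by the same known Markov kernel. Examples are Ising models on arbitrary graphs with hidden, missing, or noisy nodes, including restricted and deep Boltzmann machines.

**Lemma 3 (hidden nodes).** *In this model, both statements of Lemma 2 hold with the right-hand side of the condition on $r$ replaced by*
$$
C_q\big\{\Psi_q(R)+t+tR^2\log^3(2p)\log(en)\big\}.
$$

Hence, (2) holds for all large $n$ when $R$ and $t$ are fixed and $p$ is polynomial in $n$. No identifiability, degree, or high-temperature condition is involved.

## 4. Discussion

Bounds of the form (1) are not tied to exponential families, and non-convex regularizers satisfy them with much smaller tuning parameters than the dual norm suggests.

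Some restrictions remain. We assume a correctly specified model, and we do not address how to minimize a non-convex objective. Finiteness of $\rho_i$ generally fails for unbounded Poisson counts and for unknown Gaussian variances. Such data are covered only through $X^0$, where we add nothing to (1). We also do not know the exact logarithmic factor in the second summand of $r_*$.

## Appendix A. Proofs of Theorems 1 and 2

Write $x_+:=\max(x,0)$ and $x_-:=\max(-x,0)$. We use the identity $x=g(x)+(g(x)-1)_+^2/4$ to split the log-likelihood ratio. Set
$$
v^i_\Lambda:=\tfrac12\big(g(\ell^i_\Lambda)-1\big)_+,\qquad \widehat G(\Lambda):=\sum_{i=1}^ng(\ell^i_\Lambda),\qquad \widehat Q(\Lambda):=\sum_{i=1}^n(v^i_\Lambda)^2,
$$
and let $G$ and $Q$ be the expectations of $\widehat G$ and $\widehat Q$. Then
$$
\widehat d_1(\Lambda):=\sum_{i=1}^n\ell^i_\Lambda=\widehat G(\Lambda)+\widehat Q(\Lambda),\qquad d_1:=\mathbb E\widehat d_1=G+Q .
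$$
Three lemmas prepare the proofs.

**Lemma A1 (properties of $g$).** *Let $\phi(x):=e^{-x}-1+x$. For $x<y$ and $\lambda\in(0,1]$,*

*(a) $0\le g(y)-g(x)\le(y-x)/\sqrt{\max(x,1)}$;*

*(b) $(g(y)-g(x))^2\le9(y-x)(1+x_-)$;*

*(c) $e^{-g(x)/2}\le(1+e^{-x})/2$;*

*(d) $\phi(\lambda g(x))\le6\lambda^2\phi(x)$.*

*Proof.* (a) The function $g$ is concave with $g'(x)=1/\sqrt{\max(x,1)}$.

(b) Write $g(x)=\min(x,1)+2(\sqrt{\max(x,1)}-1)$. From $x$ to $y$, the first term increases by at most $\min(y-x,1+x_-)\le\sqrt{(y-x)(1+x_-)}$. The second increases by at most $2\sqrt{y-x}$.

(c) For $x\le1$, this is the inequality of arithmetic and geometric means. For $1<x\le3/2$, the left side is at most $e^{-1/2}<0.61<(1+e^{-3/2})/2$. For $x>3/2$, the left side is below $1/2$.

(d) For $x\le0$, the power series gives $\phi(\lambda x)\le\lambda^2\phi(x)$. For $x>0$, we have $\phi(\lambda g(x))\le\lambda^2g(x)^2/2$. On $(0,1]$, use $\phi(x)\ge x^2/3$. On $(1,\infty)$, use $g(x)^2\le4x$ and $\phi(x)\ge x/e$. ∎

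The next two lemmas share a reduction. It suffices to prove them for an arbitrary finite set $A$ with $\Lambda^*\in A\subset\mathcal L_S$. Indeed, the bounds do not depend on $A$, so they pass to a countable dense subset of $\mathcal L_S$. They then pass to all of $\mathcal L_S$, because $\widehat G,\widehat Q,G,Q$ are continuous.

Given an admissible sequence for $\mathcal L_S$, we will select one point of $A$ in each cell that meets $A$. The point selected in $A_k(\Lambda)$ is denoted by $\pi_k\Lambda$. The *link* $(\pi_k\Lambda,\pi_{k+1}\Lambda)$ lies in $A_k(\Lambda)$ and is determined by $A_{k+1}(\Lambda)$. There are thus at most $2^{2^{k+1}}$ links at level $k$, and we will use
$$
\sum_{k\ge s}2^{2^{k+1}}e^{-2^{k+2}x}\le\tfrac14e^{-2^sx}\qquad(x\ge1). \tag{A1}
$$
Since $A$ is finite and the cell diameters tend to zero, $\pi_k\Lambda$ is at distance zero from $\Lambda$ for large $k$. The processes at these two points then agree almost surely.

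**Lemma A2 (linear part).** *We have $Q\le d_1$. Moreover, let $S\ge u(\Lambda^*)$, $\lambda\in(0,1/2]$, and $x\ge1$. With probability at least $1-2e^{-x}$, all $\Lambda\in\mathcal L_S$ satisfy*
$$
\widehat G(\Lambda)\ge\big(G(\Lambda)-6\lambda d_1(\Lambda)\big)_+-C\,\frac{\omega(S)+x}{\lambda}.
$$

*Proof.* We treat one parameter first and then chain.

*Step 1: (One parameter)* Put $\zeta:=G-\widehat G$ and $\mu(\Lambda):=\lambda^{-1}\log\mathbb Ee^{\lambda\zeta(\Lambda)}$. Jensen's inequality gives $\mu\ge0$.

Since $\mathbb Ee^{-\ell^i_\Lambda}=1$, Lemma A1(c) and Jensen's inequality give $\mathbb Ee^{-\lambda g(\ell^i_\Lambda)}\le1$. Since $\mathbb E\phi(\ell^i_\Lambda)=\mathbb E\ell^i_\Lambda$, Lemma A1(d) gives
$$
\log\mathbb Ee^{-\lambda g(\ell^i_\Lambda)}\le-\lambda\mathbb Eg(\ell^i_\Lambda)+6\lambda^2\mathbb E\ell^i_\Lambda .
$$
Summing over $i$ and applying Markov's inequality, we obtain
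$$
0\le\mu\le\min(G,6\lambda d_1),\qquad \mathbb P\big(\zeta(\Lambda)>\mu(\Lambda)+y/\lambda\big)\le e^{-y}. \tag{A2}
$$
In particular, $G\ge0$, and hence $Q\le d_1$.

*Step 2: (Chaining)* We may assume $\omega(S)<\infty$. Choose an index $s$ with $2^s\ge x$ and an admissible sequence such that
$$
2^s+\sup_{\Lambda}\sum_{k\ge s}2^{k/2}\operatorname{diam}_\rho A_k(\Lambda)\le2\omega(S)+2x .
$$
This is possible because increasing $s$ only decreases the sum. In each cell, select a point of $A$ that minimizes $\mu$. Then $\mu(\pi_s\Lambda)\le\mu(\Lambda)$. By (A2) and a union bound, with probability at least $1-e^{-2^s}$,
$$
\zeta(\pi_s\Lambda)\le\mu(\Lambda)+2^{s+1}/\lambda\qquad\text{for all }\Lambda\in A.
$$

Hoeffding's inequality for independent sub-Gaussian variables gives
$$
\mathbb P\big(|\zeta(\Lambda)-\zeta(\Lambda')|>C\rho(\Lambda,\Lambda')\sqrt y\big)\le2e^{-y}.
$$
Apply this with $y=2^{k+2}$ to all links of all levels $k\ge s$. By (A1), the total failure probability is at most $e^{-2^s}$. Summing along the chain yields $\zeta(\Lambda)\le\mu(\Lambda)+C(\omega(S)+x)/\lambda$. The claim follows because $G-\mu\ge(G-6\lambda d_1)_+$. ∎

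**Lemma A3 (quadratic part).** *Let $S\ge u(\Lambda^*)$, $\eta\in(0,1]$, and $x\ge1$. With probability at least $1-e^{-x}$, all $\Lambda\in\mathcal L_S$ satisfy*
$$
|\widehat Q(\Lambda)-Q(\Lambda)|\le\eta Q(\Lambda)+C\eta^{-1}x\log(en)\,\kappa^2(S).
$$

*Proof.* We separate large and small coordinates, as is common for product processes (Mendelson, 2016), and use a self-normalized bound in the spirit of Bercu & Touati (2008).

*Step 1: (One link)* Let $\delta,\beta>0$, $y\ge1$, and $\rho_\infty(\Lambda,\Lambda')\le\delta$. Set $H:=(\widehat Q+Q)(\Lambda)+(\widehat Q+Q)(\Lambda')$. We show that with probability at least $1-3e^{-y}$,
$$
\big|(\widehat Q-Q)(\Lambda)-(\widehat Q-Q)(\Lambda')\big|\le\beta H+10\log(en)\,\delta^2y/\beta. \tag{A3}
$$
Let $a_i:=v^i_\Lambda+v^i_{\Lambda'}$ and $b_i:=v^i_\Lambda-v^i_{\Lambda'}$. The left side of (A3) equals $|\sum_i(a_ib_i-\mathbb Ea_ib_i)|$. We have $\sum_i(a_i^2+\mathbb Ea_i^2)\le2H$ and $\mathbb Ee^{b_i^2/\delta^2}\le2$. With $\tau^2:=2\delta^2\log(en)$, write $b_i=b_i'+b_i''$, where $b_i':=b_i1\{|b_i|\le\tau\}$.

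For the large coordinates,
$$
\mathbb Ee^{(b_i'')^2/(2\delta^2)}\le1+2e^{-\tau^2/(2\delta^2)}\le1+1/n .
$$
By independence, $\mathbb E\exp\{\sum_i(b_i'')^2/(2\delta^2)\}\le e$. Hence $\sum_i\mathbb E(b_i'')^2\le2\delta^2$, and $\sum_i(b_i'')^2\le4\delta^2y$ with probability at least $1-e^{-y}$. Since $|a_ib_i''|\le\beta a_i^2/4+(b_i'')^2/\beta$, the large coordinates contribute at most $\beta H/2+6\delta^2y/\beta$.

For the small coordinates, put $Y_i:=a_ib_i'$. The inequality $e^{z-z^2/2}\le1+z+z^2/2$ holds for all real $z$. It implies, for every real $\theta$,
$$
\mathbb E\exp\big\{\theta(Y_i-\mathbb EY_i)-\tfrac12\theta^2(Y_i^2+\mathbb EY_i^2)\big\}\le1 .
$$
For $\theta>0$, independence and Markov's inequality thus give, with probability at least $1-2e^{-y}$,
$$
\Big|\sum_i(Y_i-\mathbb EY_i)\Big|\le\theta\tau^2H+y/\theta .
$$
Taking $\theta=\beta/(2\tau^2)$ and adding the two contributions proves (A3).

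*Step 2: (Chaining)* Write $\kappa:=\kappa(S)$. The cases $\kappa=0$ and $\kappa=\infty$ are trivial. Otherwise, choose an admissible sequence such that $\Delta_k:=\operatorname{diam}_{\rho_\infty}A_k(\Lambda)$ satisfies $\sum_k2^{k/2}\Delta_k\le2\kappa$ for all $\Lambda$. In each cell, select a point of $A$ that minimizes $Q$. We can take $\pi_0\Lambda=\Lambda^*$, since $Q(\Lambda^*)=\widehat Q(\Lambda^*)=0$.

Links with $\Delta_k=0$ contribute nothing. To every other link, apply (A3) with
$$
\delta=\Delta_k,\qquad y=2^{k+2}x,\qquad \beta=\eta\,2^{k/2}\Delta_k/(16\kappa).
$$
By (A1), all these bounds hold with probability at least $1-e^{-x}$.

Fix $\Lambda\in A$, and let $D:=\max_k|(\widehat Q-Q)(\pi_k\Lambda)|$, which is finite. Because $Q(\pi_k\Lambda)\le Q(\Lambda)$, each link of the chain has $H\le4Q(\Lambda)+2D$. The values of $\beta$ along the chain sum to at most $\eta/8$. Therefore,
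$$
D\le\frac\eta8\big(4Q(\Lambda)+2D\big)+C\eta^{-1}x\log(en)\,\kappa^2 .
$$
Solving for $D$ proves the claim. ∎

*Proof of Theorem 1.* We derive a basic inequality, fix a good event, localize the estimator, and then bound its loss.

*Step 1: (Basic inequality)* This step is the argument of Zhuang & Lederer (2017). Comparing the objective at $\widehat\Lambda$ and $\Lambda^*$ gives
$$
\ell^0_{\widehat\Lambda}+\widehat d_1(\widehat\Lambda)+ru(\widehat\Lambda)\le ru(\Lambda^*).
$$
In particular, $u(\widehat\Lambda)<\infty$. Let $d_0(\Lambda):=\mathbb E\ell^0_\Lambda\ge0$, with $\ell^0_\Lambda:=0$ if $X^0$ is absent. If $X^0$ is present, convexity and the definition of $\tilde u$ give
$$
d_0(\widehat\Lambda)-\ell^0_{\widehat\Lambda}\le\langle\xi,\widehat\Lambda-\Lambda^*\rangle\le r_0u(\widehat\Lambda)+r_0u(-\Lambda^*).
$$
In either case, for $r\ge r_0$,
$$
d_0(\widehat\Lambda)+\widehat d_1(\widehat\Lambda)+(r-r_0)u(\widehat\Lambda)\le rR. \tag{A4}
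$$
This settles the case $n=0$. For $n\ge1$, the condition $r\ge(1+\varepsilon)r_0$ implies $r-r_0\ge\varepsilon r/2$.

*Step 2: (Good event)* For each $j\ge0$, apply Lemma A2 with $S_j=2^jR$, $x_j=3\cdot2^jt$, and $\lambda=\varepsilon/36$. Apply Lemma A3 with $S=3R/\varepsilon$, $x=2t$, and $\eta=\varepsilon/6$. The resulting event does not depend on $r$, and it fails with probability at most
$$
2\sum_{j\ge0}e^{-3\cdot2^jt}+e^{-2t}\le e^{-t}.
$$
The definition of $r_*$ gives $\omega(S_j)+x_j\le4r_*S_j$. Every $\Lambda$ with $u(\Lambda)<\infty$ lies in some $\mathcal L_{S_j}$ with $S_j\le2(u(\Lambda)+R)$. If the constant in the theorem is large enough, the following two bounds therefore hold on the event:
$$
\widehat G(\Lambda)\ge\Big(G(\Lambda)-\frac\varepsilon6d_1(\Lambda)\Big)_+-\frac{\varepsilon r}8\big(u(\Lambda)+R\big)\qquad(\Lambda\in\mathcal L), \tag{A5}
$$
$$
\widehat Q(\Lambda)\ge Q(\Lambda)-\frac\varepsilon6d_1(\Lambda)-\frac{\varepsilon r}8R\qquad(\Lambda\in\mathcal L_{3R/\varepsilon}). \tag{A6}
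$$

*Step 3: (Localization)* Since $\widehat Q\ge0$, inequality (A5) gives $\widehat d_1(\widehat\Lambda)\ge-\varepsilon r(u(\widehat\Lambda)+R)/8$. Inserting this into (A4) yields $(3\varepsilon/8)\,u(\widehat\Lambda)\le9R/8$. Thus, $u(\widehat\Lambda)\le3R/\varepsilon$.

*Step 4: (Loss)* By Step 3, both (A5) and (A6) apply to $\widehat\Lambda$. Adding them gives
$$
\widehat d_1(\widehat\Lambda)\ge\Big(1-\frac\varepsilon3\Big)d_1(\widehat\Lambda)-\frac{\varepsilon r}8u(\widehat\Lambda)-\frac{\varepsilon r}4R .
$$
With (A4), we obtain $(1-\varepsilon/3)\,d(\widehat\Lambda)\le(1+\varepsilon/4)\,rR$. Finally, $(1+\varepsilon/4)/(1-\varepsilon/3)\le1+\varepsilon$ for $\varepsilon\le1$. ∎

*Proof of Theorem 2.* Write $f,f',\ell,\ell'$ for $f^i_\Lambda,f^i_{\Lambda'},\ell^i_\Lambda,\ell^i_{\Lambda'}$. Put $W:=g(\ell')-g(\ell)$ and $Z:=\ell'-\ell=\log(f/f')(X^i)$. It suffices to treat $\delta>0$.

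*Step 1: (Change of measure)* We have $\int f'(f/f')^\alpha\le e^{\alpha^2\delta^2/2}$ for all $\alpha\ge0$. For $\alpha\ge1$ this is the assumption, and for $\alpha\le1$ the integral is at most one. By Chernoff's bound, the event $\{\log(f/f')>z\}$ has probability at most $e^{-z^2/(2\delta^2)}$ under $f'$ for all $z\ge0$. Hence, $V:=Z_+^2/(4\delta^2)-\ell'$ satisfies
$$
\mathbb Ee^V=\int f'\exp\Big\{\frac{(\log(f/f'))_+^2}{4\delta^2}\Big\}\le2 .
$$
Define $V'$ in the same way, with $f$ and $f'$ exchanged.

*Step 2: (Pointwise bound)* If $0<Z\le8\delta^2$, Lemma A1(b) gives $W^2\le72\delta^2(1+\ell_-)$. If $Z>8\delta^2$, then
$$
Z^2=4\delta^2(V+\ell+Z)\le4\delta^2(V+\ell)+Z^2/2 .
$$
In this case, Lemma A1(a) gives
$$
W^2\le\frac{8\delta^2(V+\ell)}{\max(\ell,1)}\le8\delta^2(1+V_+).
$$
The case $Z<0$ is symmetric. Thus, $W^2\le72\delta^2(1+M)$ with $M:=\max(0,V,V',-\ell,-\ell')$.

Since $\mathbb Ee^M\le1+2+2+1+1=7$, we get $\mathbb Ee^{W^2/(72\delta^2)}\le7e<2^5$. Jensen's inequality now yields $\mathbb Ee^{W^2/(360\delta^2)}\le2$, and $360<19^2$. ∎

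## Appendix B. Proofs of the Example Results

*Verification of (R1)–(R3).* In both cases of (R1), the function $k(\alpha):=\log\int f^\alpha(f')^{1-\alpha}$ vanishes at $0$ and $1$. Its second derivative is a variance of $\log(f/f')$ and is at most $\delta^2$. Hence, $k(\alpha)\le\alpha(\alpha-1)\delta^2/2$ for $\alpha\ge1$.

After a kernel is applied, the new likelihood ratio is a conditional expectation of the old one, so (R2) follows from Jensen's inequality. For (R3), integrate the conditional densities first. ∎

We use the majorizing measure theorem (Talagrand, 2005, Theorem 2.1.1). It states that a centered Gaussian process $(Z_\Lambda)_{\Lambda\in A}$ with $L^2$-distance $\sigma$ satisfies $\Gamma_0(A,\sigma)\le C\,\mathbb E\sup_{\Lambda\in A}Z_\Lambda$. For Lemmas 1 and 2, put
$$
\bar\rho(\Lambda,\Lambda'):=\Big(\sum_i\|M_i(\Lambda-\Lambda')\|_2^2\Big)^{1/2},\qquad\bar\rho_\infty(\Lambda,\Lambda'):=\max_i\|M_i(\Lambda-\Lambda')\|_2 .
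$$

*Proof of Lemma 1.* With respect to the law of $X^i$ at $\Lambda=0$, the density $f^i_\Lambda(x)$ is the conditional expectation of $\exp\{\langle M_i\Lambda,Y^i\rangle-\|M_i\Lambda\|_2^2/2\}$ given $X^i=x$. Outside a null set, it is positive and continuous in $\Lambda$.

By (R1), (R2), and Theorem 2, we have $\rho\le19\bar\rho$ and $\rho_\infty\le19\sqrt h\,\bar\rho$. The Gaussian process $\Lambda\mapsto\langle\sum_iM_i^\top N^i,\Lambda\rangle$ has $L^2$-distance $\bar\rho$, and its expected supremum over $\mathcal L_S$ is at most $Sw$. Therefore,
$$
\omega(S)\le1+CSw,\qquad\kappa(S)\le C\sqrt h\,Sw .
$$
Theorem 1 now gives the claim. ∎

*Proof of Lemma 2.* Theorem 2 gives $\rho\le19\bar\rho$ and $\rho_\infty\le19\bar\rho_\infty$. Let $u=\|\cdot\|_q$ at first.

*Step 1: (Bound for $\omega$)* If $q=1$, the argument for Lemma 1 applies with $w\le\sqrt{2n\log(2p)}$. If $q<1$, the random point $\Lambda'$ of Lemma C1 satisfies $\mathbb E'\bar\rho^2(\Lambda,\Lambda')\le n\delta^2$, by independence and the column normalization. Lemma C2(a) then applies with $D=2S\sqrt n$ and $a=1/q-1/2$. In both cases, $\omega(S)\le C_q\Psi_q(S)$.

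*Step 2: (Bound for $\kappa$)* We argue as in Rudelson & Vershynin (2008). Since $\mathcal L_S$ lies in the $\ell_1$-ball of radius $S$, we can use Lemma C1 with $q=1$. Each entry of $M_i(\Lambda'-\Lambda)$ is a sum of $m$ independent centered terms with ranges of length at most $2b\tau$. Hoeffding's lemma gives
$$
\mathbb E'\bar\rho_\infty(\Lambda,\Lambda')\le b\delta\sqrt{2K\log(2nK)} .
$$
Moreover, $\bar\rho_\infty$ is induced by a norm on $\mathbb R^{nK}$, so the usual volume bound for covering numbers holds in dimension $N=nK$. Lemma C2(b) with $D=CbS\sqrt{K\log(enK)}$ yields
$$
\kappa^2(S)\le CKb^2S^2\log(2p)\log^3(enK).
$$

*Step 3: (Conclusion)* Because $\Psi_q(S)/S$ is non-increasing, Theorem 1 gives the first statement. For $u=\|\cdot\|_q^q$, the bounds above hold with $S^{1/q}$ in place of $S$. The ratio $\Psi_q(S^{1/q})/S$ is also non-increasing, so Theorem 1 with radius $R^q$ gives the second statement. ∎

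*Proof of Lemma 3.* We bound $\kappa$ and then prove a version of Lemma A2 directly. Let $u=\|\cdot\|_q$ at first.

*Step 1: (Smoothness)* With respect to the law of $X^1$ at $\Lambda=0$,
$$
\log f_\Lambda(x)=\log\mathbb E_0\big[e^{\langle\Lambda,T(Y^1)\rangle}\mid X^1=x\big]-a(\Lambda)\qquad(\Lambda\in\mathbb R^p).
$$
The first derivative in a direction $z$ is a difference of two means of $\langle z,T\rangle$, and the second is a difference of two variances. Their absolute values are at most $2\|z\|_1$ and $\|z\|_1^2$, respectively. In particular, $\rho_\infty(\Lambda,\Lambda')\le3\|\Lambda-\Lambda'\|_1$.

Since $|g'|\le1$ and $g'$ is $\frac12$-Lipschitz, the first-order Taylor remainders of $\ell^i_\Lambda$ and $g(\ell^i_\Lambda)$ are at most $\|z\|_1^2/2$ and $3\|z\|_1^2/2$ in absolute value. The point $\Lambda'$ of Lemma C1 arises from $\Lambda$ by adding $m$ independent centered vectors of $\ell_1$-norm at most $2\tau$. Adding them one at a time gives, for fixed data,
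$$
|\mathbb E'\ell^i_{\Lambda'}-\ell^i_\Lambda|\le2\delta^2,\qquad|\mathbb E'g(\ell^i_{\Lambda'})-g(\ell^i_\Lambda)|\le6\delta^2. \tag{B1}
$$

*Step 2: (Bound for $\kappa$)* Use Lemma C1 with $q=1$. Put $Z:=\ell^1_{\Lambda'}-\ell^1_\Lambda$, $\bar Z:=Z-\mathbb E'Z$, and $W:=g(\ell^1_{\Lambda'})-g(\ell^1_\Lambda)$. Changing one $U_l$ changes $Z$ by at most $4\tau$. The bounded differences inequality thus gives $\mathbb P'(|\bar Z|>y)\le2e^{-y^2/(8\delta^2)}$, and hence $\mathbb E'e^{\bar Z^2/(16\delta^2)}\le3$.

If $|Z|>4\delta^2$, then $W^2\le Z^2\le4\bar Z^2$ by (B1). Otherwise, we use Lemma A1(b). In both cases,
$$
\frac{W^2}{64\delta^2}\le\max\Big\{1+(\ell^1_\Lambda)_-,\ 1+(\ell^1_{\Lambda'})_-,\ \frac{\bar Z^2}{16\delta^2}\Big\}.
$$
Since $\mathbb Ee^{(\ell^1_\Lambda)_-}\le2$ for every parameter, we obtain $\mathbb E'\mathbb Ee^{W^2/(64\delta^2)}\le4e+3<2^4$. Some realization of $\Lambda'$ therefore satisfies $\rho_\infty(\Lambda,\Lambda')\le16\delta$.

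The volume bound for the $\ell_1$-ball and Lemma C2(b), with $D=16S$ and $N=p$, now give $\kappa^2(S)\le CS^2\log^3(2p)$.

*Step 3: (Linear part)* We average over the random rounding, an idea taken from Barron et al. (2008). Use Lemma C1 with the given $q$ and $m=\lceil(nS^2/\log(2p))^{q/2}\rceil$. Then $n\delta^2\le m\log(2p)\le\Psi_q(S)$. By (A2) and a union bound, with probability at least $1-e^{-x}$,
$$
\widehat G(\Lambda')\ge\big(G(\Lambda')-6\lambda d_1(\Lambda')\big)_+-\frac{\log|\mathcal V|+x}\lambda\qquad\text{for all }\Lambda'\in\mathcal V .
$$
For $\Lambda\in\mathcal L_S$, apply $\mathbb E'$ to this inequality. Jensen's inequality and (B1) give the same bound at $\Lambda$, up to an error of at most $18n\delta^2$. Hence, Lemma A2 holds with $C_q\Psi_q(S)$ in place of $\omega(S)$.

The proof of Theorem 1 uses $\omega$ only through Lemma A2. We can therefore finish as in Step 3 of the proof of Lemma 2. ∎

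## Appendix C. Covering Bounds

The first lemma is a variant of Maurey's empirical method (Pisier, 1981). The symbols $\mathbb E'$ and $\mathbb P'$ refer to its auxiliary randomness, which is independent of the data.

**Lemma C1 (random rounding).** *Let $q\in(0,1]$, $S>0$, and let $m\ge1$ be an integer. Set $\tau:=Sm^{-1/q}$ and $\delta:=\tau\sqrt m$. There is a set $\mathcal V\subset\mathbb R^p$ with $|\mathcal V|\le2^{Jm}$, where $J=C_q\log(2p)\ge1$, with the following property. For every $\Lambda$ with $\|\Lambda\|_q\le S$, there are i.i.d. vectors $U_1,\dots,U_m$, each equal to zero or to a signed coordinate vector, such that*
$$
\Lambda':=\Lambda+\tau\sum_{l=1}^m(U_l-\mathbb E'U_l)\in\mathcal V .
$$

*Proof.* Round each coordinate of $\Lambda$ toward zero to a multiple of $\tau$, and call the result $\Lambda^\circ$. Then
$$
\|\Lambda-\Lambda^\circ\|_1\le\sum_j\min(\tau,|\Lambda_j|)\le\tau^{1-q}S^q=m\tau .
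$$
We can thus choose the law of $U_l$ such that $m\tau\,\mathbb E'U_l=\Lambda-\Lambda^\circ$. By the subadditivity of $|\cdot|^q$, the point $\Lambda'=\Lambda^\circ+\tau\sum_lU_l$ lies in
$$
\mathcal V:=\Big\{\tau z:z\in\mathbb Z^p,\ \sum_j|z_j|^q\le2m\Big\}.
$$
Choose $\beta_q>0$ with $\sum_{k\ge1}e^{-\beta_qk^q}\le1$, and put $\beta:=\beta_q+\log(2p)$. Then
$$
|\mathcal V|\le e^{2m\beta}\Big(1+2\sum_{k\ge1}e^{-\beta k^q}\Big)^p\le e^{2m\beta}(1+1/p)^p\le e^{2m\beta+1}.\qquad∎
$$

To pass from covers to partitions, let $\mathcal A_k$ be the common refinement of the partitions induced by nearly optimal covers of levels $0,\dots,k-1$. This sequence is admissible and gives Dudley's bound
$$
\Gamma_s(A,\sigma)\le C\sum_{k\ge s-1}2^{k/2}e_k(A,\sigma)\quad(s\ge1),\qquad\Gamma_0(A,\sigma)\le\operatorname{diam}_\sigma A+\Gamma_1(A,\sigma). \tag{C1}
$$

**Lemma C2 (entropy sums).** *Let $J\ge1$. Suppose that $A$ has diameter at most $D$ and is covered by at most $2^{Jm}$ balls of radius $Dm^{-a}$ for every integer $m\ge1$.*

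*(a) If $a>1/2$, then $\inf_s\{2^s+\Gamma_s\}\le C_aJ\{1+(D^2/J)^{1/(2a+1)}\}$, where $C_a$ depends only on $a$.*

*(b) Suppose that $a=1/2$ and that, for some $N\ge1$ and every $y\in(0,1]$, the set $A$ is covered by at most $(3/y)^N$ balls of radius $yD$. Then $\Gamma_0\le CD\sqrt J\log(eN)$.*

*Proof.* We have $e_k\le D(2J/2^k)^a$ for all $k$. If $2^k\ge J$, take $m=\lfloor2^k/J\rfloor$. Otherwise, use $e_k\le D$.

(a) By (C1), $\Gamma_s\le C_aDJ^a2^{s(1/2-a)}$ for $s\ge1$. This is at most $C_a2^s$ once $2^s\ge J(D^2/J)^{1/(2a+1)}$. Choose the smallest such $s\ge1$.

(b) Every term $2^{k/2}e_k$ is at most $D\sqrt{2J}$, and at most $C\log(eN)$ indices satisfy $2^k\le N^2$. For the other indices, $e_k\le3D\,2^{-2^k/N}\le3D\,2^{-2^{k/2}}$, so their terms sum to at most $CD$. Now apply (C1). ∎

## Appendix D. Proof of Proposition 1

*Part (i).* The upper bound follows from $\rho\le19\bar\rho$ and (C1) at index $s+1$.

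For the lower bound, let $N:=2^{2^{s-1}}\ge16$ and $\delta:=\sqrt{\log N}/2$. Since $e_{s-1}>2^{(s-1)/2}\ge2\delta$, the set $\mathcal L_R$ contains points $\Lambda_1,\dots,\Lambda_N$ with mutual distances above $2\delta$. Define $\theta:\mathcal L\to\mathbb R^N$ by
$$
\theta_j(\Lambda):=\big(\delta-\bar\rho(\Lambda,\Lambda_j)\big)_+ .
$$
At most one coordinate of $\theta(\Lambda)$ is non-zero, and each coordinate is 1-Lipschitz. If $\theta_j(\Lambda)>0$ and $\theta_k(\Lambda')>0$ with $j\ne k$, the triangle inequality gives $\theta_j(\Lambda)+\theta_k(\Lambda')\le\bar\rho(\Lambda,\Lambda')$. Hence, $\|\theta(\Lambda)-\theta(\Lambda')\|_2\le\bar\rho(\Lambda,\Lambda')$ in all cases.

Take $X^i\sim\mathcal N(\theta(\Lambda^*)/\sqrt n,I)$. By (R1) and Theorem 2, $\rho_i\le19\bar\rho/\sqrt n$. The loss is $d(\Lambda)=\|\theta(\Lambda)-\theta(\Lambda^*)\|_2^2/2$. If $\Lambda^*=\Lambda_j$ and $d(\widehat\Lambda)<\delta^2/2$, then $\theta_j(\widehat\Lambda)>0$, so the estimator identifies $j$.

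The pairwise divergences between the $N$ hypotheses equal $\delta^2=(\log N)/4$. By Fano's inequality, identification fails for some $j$ with probability at least $1-1/4-\log2/\log N\ge1/2$. It remains to note that $\delta^2/2=2^s(\log2)/16\ge2^s/24$.

*Part (ii).* By (R1), (R2), and Theorem 2, $\rho_\infty(\Lambda,\Lambda')\le19\|\Lambda-\Lambda'\|_\infty$. The volume bound gives $e_k(\mathcal L,\rho_\infty)\le CR\,2^{-2^k/n}$. Thus, (C1) yields $\kappa(S)\le CR\sqrt n$, and $\omega(S)\le1+\sqrt n\,\kappa(S)\le CnR$.

The loss is $d(\Lambda)=\|\Lambda-\Lambda^*\|_2^2/4\le nR^2$. Draw $\Lambda^*$ uniformly from $\{-R,R\}^n$. Given the data, an erased coordinate is still uniform on $\{-R,R\}$, so its expected squared error is at least $R^2$. The average loss of any estimator is therefore at least $nR^2/8$. Since the loss never exceeds $nR^2$, it is at least $nR^2/16$ with average probability at least $1/16$. The same then holds for some fixed $\Lambda^*$. ∎
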